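\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cir}{circ}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\breve{\mathbf{P}}}
\newcommand{\bF}{\breve{\mathbf{F}}}
\newcommand{\bH}{\breve{\mathbf{H}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Equiangular Quaternion Circulant Projections\\ of Nearly Half Rank with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
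\maketitle

\begin{abstract}
The off-diagonal entries of a complex circulant projection have equal moduli exactly when its frequencies form a cyclic difference set. For a given order $n$, this leaves only $n^{o(1)}$ possible ranks. We show that quaternion circulant matrices, whose Fourier form contains 2-by-2 blocks, behave very differently. There is an absolute constant $\delta>0$, which we do not compute, with the following property. For all sufficiently large $n$ and all $d$ with $|d-n/2|\le\delta n$, an $n$-by-$n$ quaternion circulant projection of rank $d$ with equal off-diagonal moduli exists if and only if $n$ is odd or $d(n-d)/(n-1)$ is a perfect square. The construction gives each row of a partial quaternion Fourier matrix its own imaginary axis. As an application, a Hermitian circulant quaternion Hadamard matrix of sufficiently large order $n$ exists if and only if $n$ is a perfect square. Over the complex field, the same existence question is Ryser's circulant Hadamard problem.
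\end{abstract}

\section{Introduction}

We first fix notation, following Pan and Ng \cite{PN}. The symbols $\R$, $\mathbb{C}$ and $\mathbb{Q}$ stand for the real numbers, the complex numbers and the quaternions, and a breve marks a quaternion object. Pure quaternions $q_1\ii+q_2\mathtt{j}+q_3\mathtt{k}$ are identified with vectors in $\R^3$. A pure quaternion $\breve\mu$ of modulus one is called an \emph{axis}. It satisfies $\exp(\breve\mu t)=\cos t+\breve\mu\sin t$.

The circulant matrix $\bP=\cir(\breve p_0,\ldots,\breve p_{n-1})$ has $(s,t)$ entry $\breve p_{s-t}$, with indices modulo $n$. It is a \emph{projection} if $\bP=\bP^*=\bP^2$, and then its rank equals its trace. A circulant projection of rank $0<d<n$ is \emph{equiangular} if $|\breve p_1|=\cdots=|\breve p_{n-1}|$. Up to a scalar, it is then the Gram matrix of an equiangular tight frame of $n$ vectors in $\mathbb{Q}^d$.

\subsection{Complex Circulant Projections}

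The discrete Fourier matrix diagonalizes all complex circulant matrices. Hence a complex circulant projection of rank $d$ is determined by a set of $d$ frequencies in $\mathbb{Z}/n\mathbb{Z}$. It is equiangular exactly when this set is a difference set, that is, when all nonzero residues occur equally often as differences of its elements; see \cite{XZG}. Two conditions are necessary.
\begin{itemize}
\item[(C1)] $n-1$ divides $d(d-1)$.
\item[(C2)] If $n$ is even, then $d(n-d)/(n-1)$ is a perfect square \cite{Sch}.
\end{itemize}
Condition (C1) alone leaves $n^{o(1)}$ values of $d$, and the two conditions are far from sufficient. For instance, both hold for $n=4u^2$ and $d=2u^2-u$, where a difference set amounts to a real circulant Hadamard matrix. Ryser conjectured that none exists for $u>1$, and a proof has been announced in \cite{OAI}.

\subsection{The Contribution}

Pan and Ng \cite{PN} showed that the quaternion Fourier matrix $\bF_{\breve\mu}$, for any axis $\breve\mu$, reduces a quaternion circulant matrix to 1-by-1 and 2-by-2 blocks. Each 2-by-2 block couples the frequencies $k$ and $n-k$. A projection can have rank one on such a block, and there is a 2-sphere of ways to achieve this. Concretely, take a set $D$ of $d$ integers $k$ with $0<k<n/2$, choose an axis $\breve\mu_k$ \emph{separately for each} $k\in D$, and put
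\begin{equation}\label{F}
[\bF]_{ks}=\frac1{\sqrt n}\exp\Big(\frac{-2\pi\breve\mu_kks}{n}\Big),\qquad k\in D,\quad s=0,\ldots,n-1 .
\end{equation}
Then $\bF^*\bF$ is still a circulant projection. We ask what this freedom does to the difference set problem: \emph{for which $n$ and $d$ is there an equiangular quaternion circulant projection?}

We answer the question for all sufficiently large $n$ and all $d$ with $|d-n/2|\le\delta n$, where $\delta>0$ is a small absolute constant. In this range (C2) is necessary and sufficient (Theorem \ref{main}). Condition (C1) and every other obstruction to cyclic difference sets disappear. In particular, for large odd $n$ a whole interval of about $2\delta n$ ranks occurs.

Section 2 proves the necessity of (C2) and turns the existence problem into one about the discrete sine transform. Section 3 solves that problem. Section 4 selects the frequencies, proves the main theorem and gives two applications. Section 5 states what remains open.

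\subsection{Remarks}

The closest earlier results concern odd $n$ and the two middle ranks $d=(n\pm1)/2$. Fickus, Iverson, Jasper and Mixon \cite{FIJM} extended difference sets to block circulant Gram matrices. From Gauss sums they obtained $n$ equi-isoclinic planes in $\mathbb{C}^{n-1}$ for odd prime powers $n$, which is the complex size corresponding to $d=(n-1)/2$. For this rank, coplanar axes in \eqref{F} work exactly when they form a unimodular complex vector with unimodular sine transform. Such a vector exists for every odd $n\ge3$ by the theorem of Idel and Wolf \cite{IW}. It is an odd conference signal in the sense of Fallon and Iverson \cite{FI}, who obtain symplectic equiangular tight frames for all odd $n\geq3$ and point out the analogy with difference sets. We therefore regard these two ranks as known. For other ranks some frequencies must be omitted and the required moduli are no longer constant, so \cite{IW} does not apply.

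Cohn, Kumar and Minton \cite{CKM} observed that a count of parameters predicts many quaternion equiangular tight frames. They proved existence in small dimensions by a computer-assisted Newton--Kantorovich argument. We also finish with a Newton-type iteration. In our setting the circulant structure leaves only $O(n)$ parameters, and the main work is to bound a right inverse of the derivative in the maximum norm, uniformly in $n$.

Three other tools are borrowed. Lemma \ref{large} uses Maurey's empirical method one scale at a time, as in work on subsampled Fourier matrices \cite{RV,HR}. The random correction of a quadratic phase in Lemma \ref{chirp} follows an idea of Kahane \cite{Kah}. Lemma \ref{freq} uses Spencer's partial coloring method \cite{Spe} in the Gaussian form of \cite{Gia}.

Two small cases show how the axes help.

\begin{example}\label{ex}
The entries of $\bF^*\bF$ satisfy (see Lemma \ref{form})
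\[
n^2|\breve p_s|^2=d+\sum_{k<l}\Big[(1+\breve\mu_k\cdot\breve\mu_l)\cos\frac{2\pi(k-l)s}{n}+(1-\breve\mu_k\cdot\breve\mu_l)\cos\frac{2\pi(k+l)s}{n}\Big].
\]
Thus each pair in $D$ shares its weight between its difference and its sum.

Take $n=13$, $D=\{1,3,4\}$ and the axes $\ii,\mathtt{j},\mathtt{k}$. Each of $\pm1,\ldots,\pm6$ receives weight $1$, so $n^2|\breve p_s|^2=5/2$ for all $s\ne0$.

Take $n=9$, $D=\{1,2,4\}$ and the axes $(\ii+\sqrt3\mathtt{j})/2,\ \ii,\ (\ii-\sqrt3\mathtt{j})/2$. Each of $\pm1,\ldots,\pm4$ receives weight $3/2$, so $n^2|\breve p_s|^2=9/4$ for all $s\neq0$.

Both projections are equiangular, and both violate (C1).
\end{example}

\section{Quaternion Circulant Projections}

Let $n\ge3$, $h=\lceil n/2\rceil-1$ and $I_0=\{1,\ldots,h\}$. For $s,k\in I_0$ and $J\subseteq I_0$, define
\[
\bS_{sk}=\frac2{\sqrt n}\sin\frac{2\pi sk}{n},\qquad
a_s(J)=\frac2{\sqrt n}\sum_{k\in J}\cos\frac{2\pi sk}{n},\qquad
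\alpha=\frac{4d(n-d)}{n(n-1)} .
\]
The sine matrix $\bS\in\R^{h\times h}$ is symmetric and orthogonal. A circulant projection of rank $d$ satisfies $\sum_s|\breve p_s|^2=\breve p_0=d/n$. Therefore
\begin{equation}\label{sum}
\sum_{s=1}^{n-1}4n|\breve p_s|^2=(n-1)\alpha,\qquad |\breve p_{n-s}|=|\breve p_s|,
\end{equation}
and the projection is equiangular exactly when $4n|\breve p_s|^2=\alpha$ for $0<s\le n/2$.

\begin{lemma}\label{form}
Let $\bF$ be given by \eqref{F}. Put $u_k=\breve\mu_k\in\R^3$ for $k\in D$ and $u_k=0$ for $k\in I_0\setminus D$. Then $\bP=\bF^*\bF$ is a circulant projection of rank $d$, and
\[
4n|\breve p_s|^2=a_s(D)^2+|(\bS u)_s|^2,\qquad s\in I_0 .
\]
If $n$ is even, then $n\breve p_{n/2}=\sum_{k\in D}(-1)^k$.
\end{lemma}

\begin{proof}
Row $k$ of $\bF$ is a unit vector. It is a left linear combination of the real vectors $(\cos(2\pi ks/n))_s$ and $(\sin(2\pi ks/n))_s$, and such vectors are orthogonal for distinct $k\in I_0$. Hence $\bF\bF^*=\mathbf{I}_d$, and $\bP$ is a projection of rank $d$. Entries in one row of $\bF$ have the same axis, so $\bP$ is circulant with
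\[
n\breve p_s=\sum_{k\in D}\cos\frac{2\pi ks}{n}+\sum_{k\in D}\breve\mu_k\sin\frac{2\pi ks}{n}.
\]
The first sum is real and the second is pure, which gives both formulas.
\end{proof}

\begin{lemma}\label{nec}
Every equiangular quaternion circulant projection satisfies {\rm(C2)}.
\end{lemma}

\begin{proof}
Let $n$ be even and let $\mathbf{Z}$ be the cyclic shift by $n/2$. It is a real symmetric involution that commutes with $\bP$. Thus $\bP(\mathbf{I}+\mathbf{Z})/2$ is a projection, and its trace $(d+n\breve p_{n/2})/2$ is an integer. So $n\breve p_{n/2}$ is an integer. Its square is $n\alpha/4=d(n-d)/(n-1)$.
\end{proof}

By Lemma \ref{form}, we need an $\R^3$-valued vector $u$ for which both $|u_k|$ and $|(\bS u)_s|$ take prescribed values.

\section{Sine Transforms with Prescribed Moduli}

\subsection{Preliminaries}

Let $I$ be the disjoint union of two copies $I_1,I_2$ of $I_0$, and let $m=|I|=2h$. On $\R^I$ define
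\[
\Psi=\begin{pmatrix}0&\bS\\ \bS&0\end{pmatrix},\qquad \Pi=\frac{\mathbf{I}+\Psi}2,\qquad V=\{(a,\bS a)\},\qquad W=V^\perp=\{(a,-\bS a)\}.
\]
Then $\Pi$ is the orthogonal projection onto $V$, and $|\Psi_{ij}|\le2/\sqrt n\le 2/\sqrt m$. The vector $\omega$ equals $1$ on $I_1$ and $-1$ on $I_2$.

For maps $f,g:I\to\R^q$ we use the \emph{normalized} quantities
\[
\ip fg=\frac1m\sum_if_i\cdot g_i,\qquad \|f\|_p=\Big(\frac1m\sum_i|f_i|^p\Big)^{1/p},\qquad \|f\|_\infty=\max_i|f_i|,
\]
and $\dist_p$ is the corresponding distance. Products and functions of such maps are taken entrywise. The spaces $V^q$ and $W^q$ consist of the maps whose $q$ components lie in $V$ and $W$, respectively. For $\xi:I\to\R^q$ and $y\in\R^I$, duality gives
\begin{equation}\label{N}
N_\xi(y):=\dist_1(y\xi,W^q)=\max\{\ip y{\xi\cdot v}:\ v\in V^q,\ \|v\|_\infty\le1\}.
\end{equation}
The derivative of $x\mapsto|x|^2$ at $\xi$ is $v\mapsto2\xi\cdot v$. So lower bounds on $N_\xi$ are what a Newton iteration in the maximum norm requires.

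We write $[t]_\Lambda$ for the point of $[-\Lambda,\Lambda]$ nearest to $t$, and $t_+=\max(t,0)$. The letter $C$ denotes absolute constants that may change from line to line.

A random vector $X\in\R^I$ is called \emph{subgaussian} if $\E\exp(\sum a_iX_i)\le\exp(4\sum a_i^2)$ for all $a\in\R^I$. In that case $\E\|X\|_{20}\le C$. Moreover, for every finite set $\mathcal{F}$ of vectors with $\|v\|_2\le1$,
\begin{equation}\label{max}
\E\max_{v\in\mathcal{F}}|\ip Xv|\le4\sqrt{\log(2|\mathcal{F}|)/m}.
\end{equation}
We refer to \cite{BLM} for this bound and for the inequalities of Hoeffding and Bernstein. We also use Gaussian concentration in the form $\E e^{F-\E F}\le e^{L^2/2}$, valid for an $L$-Lipschitz function $F$ of a standard Gaussian vector \cite{BLM}.

The first lemma says that the large entries of a vector in $W^3$ cannot follow a random pattern. It applies to $W$ and $W^2$ by adding zero components.

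\begin{lemma}\label{large}
There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge1$, and let $\phi_i:\R^3\to\R$, $i\in I$, be 1-Lipschitz functions that vanish for $|z|\le\Lambda$. Write $\phi(f)=(\phi_i(f_i))_i$. Then every subgaussian $X$ satisfies
\[
\E\sup\{|\ip X{\phi(f)}|:\ f\in W^3,\ \|f\|_1\le5\}\le C_0\Lambda^{-1/5}.
\]
\end{lemma}

\begin{proof}
Let $\pi_\lambda$ be the nearest point map onto the ball of radius $\lambda$ in $\R^3$. Then $\phi_i$ is the sum of the functions $\phi_i^\lambda=\phi_i\circ\pi_{2\lambda}-\phi_i\circ\pi_\lambda$ over $\lambda=\Lambda,2\Lambda,4\Lambda,\ldots$. Each $\phi_i^\lambda$ is 2-Lipschitz, is bounded by $\lambda$, and vanishes for $|z|\le\lambda$. Since $f=-\Psi f$, we have $\|f\|_\infty\le10\sqrt m$. So it suffices to prove the bound $C\lambda^{-1/5}$ for each $\phi^\lambda$ with $\lambda\le10\sqrt m$.

The identity $f=-\Psi f$ also expresses $f$ as a convex combination of $6m$ fixed maps. Each of them is $\pm9m$ times a column of $\Psi$, placed in one of the three components, and is bounded by $18\sqrt m$. Put $\ell=\lceil m\lambda^{-3/2}\rceil\le Cm\lambda^{-3/2}$. Let $\tilde f$ be the average of $\ell$ independent samples from this convex combination, and let $\tilde\E$ denote expectation over the samples. The map $\tilde f$ ranges over a set $\mathcal{F}$ that does not depend on $f$, and
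\[
\log(2|\mathcal{F}|)\le\log\Big(2\binom{6m+\ell}{\ell}\Big)\le Cm\lambda^{-3/2}\log(2\lambda).
\]
By Hoeffding's inequality, $|\tilde f_i-f_i|>t$ has probability at most $6\exp(-t^2/(C\lambda^{3/2}))$.

The set $A=\{i:|f_i|>\lambda/2\}$ has at most $10m/\lambda$ elements. For $i\notin A$ we have $\phi^\lambda_i(f_i)=0$, and $\phi_i^\lambda(\tilde f_i)\neq0$ has probability at most $6\exp(-\sqrt\lambda/C)$. Consequently
\[
\tilde\E\,|\phi^\lambda(\tilde f)-\phi^\lambda(f)|\le C\lambda^{3/4}\one_A+C\lambda^{-1}\quad\text{entrywise},\qquad
\tilde\E\,\|\phi^\lambda(\tilde f)\|_2^2\le C\lambda .
\]
Let $Z$ be the maximum of $|\ip X{\phi^\lambda(v)}|/\|\phi^\lambda(v)\|_2$ over $v\in\mathcal{F}$, with $0/0=0$. H\"older's inequality gives, for every $f$,
\[
|\ip X{\phi^\lambda(f)}|\le C\lambda^{1/2}Z+C\big(\lambda^{3/4-19/20}+\lambda^{-1}\big)\|X\|_{20}.
\]
By \eqref{max}, $\E Z\le C\lambda^{-3/4}\sqrt{\log(2\lambda)}$. So the right side has expectation at most $C\lambda^{-1/5}$.
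\end{proof}

\subsection{An Approximate Solution in a Plane}

In this subsection $\R^2$ is identified with $\mathbb{C}$.

\begin{lemma}\label{chirp}
There are maps $\zeta:I\to\mathbb{C}$, one for each $n$, with $|\zeta_i|=1$ for all $i$ and with the following properties.
\begin{itemize}
\item[\rm(a)] $\dist_\infty(\zeta,V^2)\to0$ as $n\to\infty$.
\item[\rm(b)] For every $\nu>0$ there is $\theta>0$ such that, for large $n$, the real linear map $T:\R^I\to\mathbb{C}^I$, $Ty=\Pi(y\zeta)$, has at most $\nu m$ singular values below $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $c(x)=\exp(\ii\pi x^2/n)$ and $\mathcal{L}=\mathbb{Z}+n/2$. The function $c$ has period $n$ on $\mathcal{L}$, while $c(k+n)=(-1)^nc(k)$ on $\mathbb{Z}$. Completing the square gives
\begin{equation}\label{gauss}
\frac1{\sqrt n}\sum_{k\bmod n}c(k)e^{-2\pi\ii kl/n}=\gamma\,\overline{c(l)},\qquad l\in\mathcal{L},
\end{equation}
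where $\gamma$ does not depend on $l$. Parseval's identity shows that $|\gamma|=1$. Let $\zeta^0$ equal $c(k)$ at $k\in I_1$ and $\ii\gamma\overline{c(s)}$ at $s\in I_2$.

(a) Let $F$ be the Fej\'er mean of order $L=\lfloor n^{1/3}\rfloor$ of $\sign(\sin t)$. Put $\psi(x)=F(\pi x/n)$ for odd $n$, and $\psi(x)=F(2\pi x/n)$ for even $n$. Then $\psi$ is odd, $|\psi|\le1$, and
\[
\psi(x)=\sum_{l\in\mathcal{L},\ 0<|l|\le L}\psi_le^{2\pi\ii lx/n},\qquad|\psi_l|\le1/|l| .
\]
The estimate $1-F(t)\le C/(L\min(t,\pi-t))$ on $(0,\pi)$ gives $\sum_{k\in I_0}(1-\psi(k))\le Cn^{2/3}\log n$. The sequence $\psi c$ is odd and has period $n$. So \eqref{gauss} yields
\[
(\bS(\psi c))_s=\frac{\ii}{\sqrt n}\sum_{k\bmod n}\psi(k)c(k)e^{-2\pi\ii ks/n}
=\ii\gamma\sum_l\psi_l\,\overline{c(s-l)}=\ii\gamma\,\overline{c(s)}\,\big(\psi(s)+O(L^2/n)\big).
\]
Viewing $\psi$ as a function on both copies of $I_0$, we obtain $\dist_\infty(\psi\zeta^0,V^2)=O(n^{-1/3})$.

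Choose independent signs $\sigma_i$ with means $\psi(i)$, and put $r=(\sigma-\psi)\zeta^0$. Each entry of $\Psi r$ is a sum of independent centered terms of size at most $4/\sqrt n$, with total variance $O(n^{-1/3}\log n)$. By Bernstein's inequality and a union bound, some choice of signs gives $\|\Psi r\|_\infty=O(n^{-1/10})$. Since $r+\Psi r\in V^2$, the map $\zeta=\sigma\zeta^0$ satisfies (a).

(b) The signs do not affect the singular values of $T$, so we may use $\zeta^0$. Then
\[
T^{T}T=\frac12\begin{pmatrix}\mathbf{I}&\mathbf{M}\\ \mathbf{M}&\mathbf{I}\end{pmatrix},\qquad
\mathbf{M}_{sk}=\bS_{sk}\operatorname{Re}\big(-\ii\bar\gamma c(s)c(k)\big)=w(s-k)-w(s+k),
\]
where $w(k)=n^{-1/2}\operatorname{Re}(\bar\gamma c(k))$. Consider convolution by $w$ on the sequences with $y(k+n)=(-1)^ny(k)$. The matrix $\mathbf{M}$ represents its restriction to the odd sequences. By \eqref{gauss}, the convolution has eigenvalues $\cos(\pi l^2/n)$, $l\in\mathcal{L}/n\mathbb{Z}$.

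For $\theta<1/2$, the number of singular values of $T$ below $\theta$ is therefore at most the number of these $l$ with $|\sin(\pi l^2/n)|<2\theta$. If $l=k+n/2$, then $l^2/n\equiv k^2/n+n/4\pmod1$. For each integer $j\ne0$ we have the Gauss sum bound $|\sum_{k\bmod n}e^{2\pi\ii jk^2/n}|^2\le2|j|n$. By Weyl's criterion the numbers $l^2/n$ become equidistributed modulo one. The count is thus at most $(C\theta+o(1))n$.
\end{proof}

We fix $\zeta$ and collect the vectors on which $N_\zeta$ is small. For $0<\tau\le1$, let
\[
\mathcal{Y}_\tau=\{y\in\R^I:\ \|y\|_1\le1,\ N_\zeta(y)\le\tau\}.
\]
For each $y\in\mathcal{Y}_\tau$ there is $f\in W^2$ such that
\begin{equation}\label{f}
\|y\zeta-f\|_1\le\tau,\qquad\text{and hence}\qquad\|f\|_1\le2,\quad\|y-\zeta\cdot f\|_1\le\tau .
\end{equation}
The next two lemmas show that $\mathcal{Y}_\tau$ is a small set.

\begin{lemma}\label{net}
For all $\Lambda\ge1$ and $\varepsilon>0$ there is $\tau>0$ with the following property for large $n$. There is a set $\mathcal{N}\subset[-\Lambda,\Lambda]^I$ with $|\mathcal{N}|\le e^{\varepsilon m}$ such that $\dist_1([y]_\Lambda,\mathcal{N})\le\varepsilon$ for all $y\in\mathcal{Y}_\tau$.
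\end{lemma}

\begin{proof}
Let $\nu>0$ be small, take $\theta$ from Lemma \ref{chirp}(b), and put $\sqrt\tau=\min(\nu,\theta\varepsilon/3)$. Given $y$ and $f$ as in \eqref{f}, let $A$ be the set where $|y|>1/\nu$ or $|y\zeta-f|>\sqrt\tau$. Then $|A|\le2\nu m$.

Put $y^\circ=y\one_{I\setminus A}$, and let $Q$ be the orthogonal projection with kernel $\Pi\mathbb{C}^A$. Since $\Pi f=0$, we have $\|QTy^\circ\|_2\le\sqrt\tau$. The map $QT-T$ has real rank at most $4\nu m$, so $QT$ has at most $5\nu m$ singular values below $\theta$. Hence $y^\circ$ is within $\|\cdot\|_2$-distance $\varepsilon/3$ of a ball of radius $1/\nu$ in a subspace of dimension at most $5\nu m$. This subspace depends only on $A$.

Take an $\varepsilon/3$-net of this ball for every $A$, and apply $[\,\cdot\,]_\Lambda$ to all its points. The resulting set $\mathcal{N}$ satisfies
\[
|\mathcal{N}|\le\Big(\frac e{2\nu}\Big)^{2\nu m}\Big(1+\frac6{\nu\varepsilon}\Big)^{5\nu m},\qquad
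\dist_1([y]_\Lambda,\mathcal{N})\le2\nu\Lambda+\frac{2\varepsilon}3 .
\]
Both bounds are as required when $\nu$ is small enough.
\end{proof}

\begin{lemma}\label{width}
For all $K\ge1$ and $\varepsilon>0$ there is $\tau>0$ with the following property for large $n$. If $X$ is subgaussian with $\|X\|_\infty\le K$, and $\phi:\R\to\R$ is 1-Lipschitz with $\phi(0)=0$, then
\[
\E\sup_{y\in\mathcal{Y}_\tau}|\ip X{\phi(y)}|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Write $\phi(t)=\phi([t]_\Lambda)+\chi(t)$. The function $\chi$ is 1-Lipschitz and vanishes on $[-\Lambda,\Lambda]$. We replace $y$ by $\zeta\cdot f$ as in \eqref{f} and apply Lemma \ref{large}. This bounds the contribution of $\chi$ by $K\tau+C_0\Lambda^{-1/5}$. By \eqref{max} and Lemma \ref{net} with accuracy $\varepsilon'$, the other term contributes at most $K\varepsilon'+4\Lambda\sqrt{\varepsilon'+1/m}$. It remains to choose $\Lambda$ large, then $\varepsilon'$ small, and then $\tau$ small.
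\end{proof}

\subsection{The Third Imaginary Direction}

So far only two imaginary directions have been used. A random component in the third direction supplies the missing lower bound on $\mathcal{Y}_\tau$.

\begin{lemma}\label{third}
There is an absolute constant $0<c_0<1$ with the following property. For every $\varepsilon>0$ there are $K\ge1$ and $0<\tau\le1$ such that, for large $n$, some $g\in[-K,K]^I$ and $\kappa\in[0,1]$ satisfy
\begin{itemize}
\item[\rm(a)] $\dist_\infty(g,V)\le\varepsilon/K$;
\item[\rm(b)] $|\ip y{g^2-\kappa}|\le\varepsilon$ for all $y\in\mathcal{Y}_\tau$;
\item[\rm(c)] $N_g(y)\ge c_0$ for all $y\in\mathcal{Y}_\tau$ with $\|y\|_1=1$ and $\ip y\omega=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\Lambda\geq1$ with $20C_0\Lambda^{-1/5}\le10^{-4}$. Next choose $c_0\le(10^3\Lambda)^{-2}$, small enough for Step 3 and depending only on $\Lambda$. Then choose $K\ge100\sqrt\Lambda$ large, and finally $\tau\le c_0$ small.

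Let $\Gamma\in\R^I$ be a standard Gaussian vector and put $G=\sqrt2\,\Pi\Gamma\in V$. Each $G_i$ is standard normal. By Gaussian concentration, $\phi(G)-\E\phi(G)$ is subgaussian whenever $\phi$ is 2-Lipschitz. Set
\[
g=[G]_K,\qquad\kappa=\E g_i^2,\qquad b=[G]_1,
\]
and note that $\E b_i^2\ge1/4$. Steps 1--3 describe seven events, each of probability at least $0.9$. Step 4 shows that (c) holds on their intersection.

\emph{Step 1.} The vector $X=G-g$ is subgaussian, and $\E\|X\|_1\le e^{-K^2/2}$. For $f\in W$ with $\|f\|_1\le1$ and $R=e^{K^2/4}$,
\[
|\ip gf|=|\ip Xf|\le R\|X\|_1+|\ip X{f-[f]_R}| .
\]
By duality and Lemma \ref{large}, $\E\dist_\infty(g,V)\le(1+C_0)e^{-K^2/20}$. For large $K$, Markov's inequality shows that (a) has probability at least $0.9$. Since $\Pr(|G_i|>K)\le K^{-2}$, so has the event
\begin{equation}\label{e1}
|\{i:|G_i|>K\}|\le m/(10^3\Lambda).
\end{equation}

\emph{Step 2.} Apply Lemma \ref{width} to the centered versions of $g^2/K$, $|g|$ and $b^2$. For small $\tau$ this gives three events, namely (b) and
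\begin{equation}\label{e2}
\|yg\|_1\le2,\qquad\ip{(|y|-\Lambda)_+}{b^2}\ge\tfrac14\|(|y|-\Lambda)_+\|_1-c_0\qquad\text{for all }y\in\mathcal{Y}_\tau .
\end{equation}
The function $\Theta(s,t)=\sign(st)\min((|s|-\Lambda)_+,|t|)$ is 1-Lipschitz in each variable. Lemma \ref{large}, applied to $(z,t)\mapsto\frac12\Theta(\zeta_i\cdot z,t)$, gives the sixth event:
\begin{equation}\label{e3}
|\ip b{\Theta(\zeta\cdot f,f')}|\le10^{-4}\qquad\text{for all }(f,f')\in W^2\times W\text{ with }\|(f,f')\|_1\le5 .
\end{equation}

\emph{Step 3.} Take $\mathcal{N}$ from Lemma \ref{net} with parameters $2\Lambda$ and $c_0/K$. The seventh event is that
\begin{equation}\label{e4}
\dist_2(zG,\,W+\R^A)>2\sqrt{c_0}
\end{equation}
for all $z\in\mathcal{N}$ with $\|z\|_1-|\ip z\omega|\ge1/2$ and all $A\subset I$ with $|A|\le m/(120\Lambda)$.

To estimate its probability, fix $z$ and $A$ and put $\mathbf{B}=\Pi\Diag(z)\Pi$. We have $\bS_{sk}^2=\frac2n-\frac2n\cos(4\pi sk/n)$. The matrix of these cosines has norm at most $\sqrt n$, because it is the real part of a submatrix of the unnormalized Fourier matrix. Hence, for bounded $\sigma\in\R^I$,
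\[
\frac4m\tr(\mathbf{B}\Diag(\sigma))=\frac4m\sum_{i,j}\Pi_{ij}^2\sigma_iz_j=\ip z\sigma+\ip z\one\ip\sigma\one-\ip z\omega\ip\sigma\omega+o(1).
\]
For $\sigma=\sign(z)-\frac12\ip{\sign(z)}\one\one$, the right side is at least $\|z\|_1-|\ip z\omega|-o(1)$. As $\|\sigma\|_\infty\le3/2$, the singular values of $\mathbf{B}$ sum to at least $m/15$ for large $n$. None exceeds $2\Lambda$, so at least $m/(60\Lambda)$ of them are at least $1/30$.

Let $Q$ be the orthogonal projection with kernel $\Pi\R^A$. Then $Q\mathbf{B}$ has at least $\ell=\lceil m/(120\Lambda)\rceil$ singular values that are at least $1/30$. The left side of \eqref{e4} equals $\sqrt2\|Q\mathbf{B}\Gamma\|_2$. Therefore \eqref{e4} fails with probability at most
\[
\Pr(\chi^2_\ell\le1800c_0m)\le(Cc_0\Lambda)^{\ell/2}\le e^{-3m},
\]
provided $c_0$ is small in terms of $\Lambda$. There are at most $e^m2^m$ pairs $(z,A)$, so a union bound suffices.

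\emph{Step 4.} Assume that all seven events hold and that $y$ violates (c). Take $f$ as in \eqref{f}, and $f'\in W$ with $\|yg-f'\|_1<c_0$. By \eqref{e2}, $\|(f,f')\|_1\le5$. Since $|b|=\min(1,|g|)$ and $b$ has the sign of $g$,
\[
b\,\Theta(y,yg)\ge b^2(|y|-\Lambda)_+\quad\text{entrywise}.
\]
Combining this with \eqref{f}, \eqref{e2} and \eqref{e3}, we get
\[
\|(|y|-\Lambda)_+\|_1\le4(10^{-4}+\tau+2c_0)\le10^{-3}.
\]
Choose $z\in\mathcal{N}$ with $\|[y]_{2\Lambda}-z\|_1\le c_0/K$. Then $\|y-z\|_1\le1/4$, so $\|z\|_1-|\ip z\omega|\ge1/2$. Let $A$ be the union of the four sets
\[
\{|y|>2\Lambda\},\qquad\{|yg-f'|>\sqrt{c_0}\},\qquad\{|[y]_{2\Lambda}-z|>\sqrt{c_0}/K\},\qquad\{|G|>K\}.
\]
By Markov's inequality and \eqref{e1}, each has at most $m/(10^3\Lambda)$ elements. Outside $A$ we have $|zG-f'|\le|z-y|\,|g|+|yg-f'|\le2\sqrt{c_0}$. This contradicts \eqref{e4}.
\end{proof}

\subsection{Exact Solutions}

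\begin{defn}
A set $E\subseteq I_1$ is \emph{$\eta$-thin} if $\|f\one_E\|_1\le\eta\|f\|_1$ for all $f\in W$.
\end{defn}

\begin{theorem}\label{moduli}
There is an absolute constant $\eta>0$ such that the following holds for all sufficiently large $n$. Let $E\subseteq I_1$ be $\eta$-thin, and let $\rho:I\to[0,\infty)$ satisfy
\[
\rho_i=0\ \ (i\in E),\qquad|\rho_i^2-1|\le\eta\ \ (i\notin E),\qquad\sum_{i\in I_1}\rho_i^2=\sum_{i\in I_2}\rho_i^2 .
\]
Then there is $x\in V^3$ with $|x_i|=\rho_i$ for all $i\in I$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{third} with $\varepsilon=c_0^2/320$. Put $t=c_0\tau/(320K^2)$ and $\beta=c_0t/4$. All these constants are absolute. Choose $g'\in V$ with $\|g'-g\|_\infty\le\varepsilon/K$, so that $\|g'^2-g^2\|_\infty\le3\varepsilon$. Choose $\zeta'\in V^2$ with $\|\zeta'-\zeta\|_\infty=o(1)$. Define
\[
\xi=\big(\sqrt{1-\kappa t^2}\,\zeta',\ tg'\big)\in V^3 .
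\]
Then $\|\xi\|_\infty\le2$, and $|\xi|^2-1=t^2(g'^2-\kappa)+o(1)$ uniformly on $I$.

Let $\|y\|_1=1$ and $\ip y\omega=0$. We bound $N_\xi(y)$ through the third component of $\xi$ if $y\in\mathcal{Y}_\tau$, and through the first two otherwise. For large $n$ this gives
\begin{align*}
y\in\mathcal{Y}_\tau:&\qquad N_\xi(y)\ge c_0t/2, &&|\ip y{|\xi|^2-1}|\le5\varepsilon t^2;\\
y\notin\mathcal{Y}_\tau:&\qquad N_\xi(y)\ge\tau/2, &&|\ip y{|\xi|^2-1}|\le5K^2t^2 .
\end{align*}
By the choice of $\varepsilon$ and $t$, every $y$ orthogonal to $\omega$ therefore satisfies
\begin{equation}\label{gap}
N_\xi(y)\ge2\beta\|y\|_1,\qquad|\ip y{|\xi|^2-1}|\le\frac\beta8N_\xi(y).
\end{equation}

Next we impose the zeros on $E$. Let $\eta\le1/2$ and $v\in V$. By thinness,
\[
|\ip{v\one_E}f|\le2\eta\|v\|_\infty\|f\one_{I\setminus E}\|_1\qquad\text{for all }f\in W .
\]
The Hahn--Banach theorem gives a vector $e$ supported outside $E$, with $\|e\|_\infty\le2\eta\|v\|_\infty$ and $v\one_E-e\in W^\perp=V$. Subtracting $v\one_E-e$ from $v$ makes it vanish on $E$. Working componentwise, we can thus move any $v\in V^3$ into
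\[
U=\{v\in V^3:\ v=0\text{ on }E\}
\]
while changing its entries outside $E$ by at most $4\eta\|v\|_\infty$. Let $x^0\in U$ be obtained from $\xi$ in this way.

Let $Y$ be the space of vectors supported outside $E$ and orthogonal to $\omega$. For $y\in Y$ put
\[
N(y)=\max\{\ip y{x^0\cdot v}:\ v\in U,\ \|v\|_\infty\le1\}.
\]
Moving a maximizer in \eqref{N} into $U$ shows that $N(y)\ge N_\xi(y)-C\eta\|y\|_1$. Outside $E$, the vectors $\rho^2-|x^0|^2$ and $1-|\xi|^2$ differ by at most $C\eta$. Fix $\eta$ with $C\eta\le\beta^2/4$. Then \eqref{gap} gives $N\ge N_\xi/2$ on $Y$, and
\begin{equation}\label{gap2}
N(y)\ge\beta\|y\|_1,\qquad|\ip y{\rho^2-|x^0|^2}|\le\frac\beta2N(y),\qquad y\in Y .
\end{equation}

Write $\equiv$ for equality in $\R^{I\setminus E}/\R\omega$, whose dual space is $Y$. By separation of convex sets, \eqref{gap2} has two consequences. First, for every $r$ the equation $2x^0\cdot v\equiv r$ has a solution $v\in U$ with $\|v\|_\infty\le\|r\|_\infty/(2\beta)$. Second, for $r=\rho^2-|x^0|^2$ it has a solution $v_1\in U$ with $\|v_1\|_\infty\le\beta/4$.

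Put $v_0=0$. For $j\ge1$, let $v_{j+1}-v_j$ be a solution of the first kind for $r=|v_{j-1}|^2-|v_j|^2$. Induction gives
\[
2x^0\cdot v_{j+1}\equiv\rho^2-|x^0|^2-|v_j|^2,\qquad\|v_{j+1}-v_j\|_\infty\le2^{-j}\beta/4,\qquad\|v_j\|_\infty\le\beta/2 .
\]
Hence $x=x^0+\lim v_j$ lies in $U$, and $|x|^2=\rho^2+\lambda\omega$ outside $E$ for some $\lambda\in\R$. Orthogonality of $\bS$ gives $\ip\omega{|x|^2}=0$, and $\ip\omega{\rho^2}=0$ by assumption. So $\lambda=0$.
\end{proof}

\section{Existence of Equiangular Projections}

\subsection{Choice of the Frequencies}

The omitted frequencies must form a thin set with small cosine sums. We identify $I_0$ with $I_1$.

\begin{lemma}\label{freq}
There is an absolute constant $C_1$ with the following property. Let $J\subseteq I_0$, let $0\le e<|J|$ be an integer, and put $\theta=e/|J|$. Then $J$ has a $C_1\theta^{1/6}$-thin subset $E$ with $|E|=e$ and
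\[
|a_s(E)-\theta a_s(J)|\le C_1\theta^{1/6},\qquad s\in I_0 .
\]
\end{lemma}

\begin{proof}
On $\R^{I_1}$ consider the seminorm $\Delta=\max(\Delta_1,\Delta_2)$, where
\[
\Delta_1(b)=\max_{0\le s\le h}\Big|\frac2{\sqrt n}\sum_kb_k\cos\frac{2\pi sk}n\Big|,\qquad
\Delta_2(b)=\sup_{f\in W,\ \|f\|_1\le1}\big|\ip b{|f|}\big| .
\]
Every coordinate vector has seminorm at most $2/\sqrt n$.

Let $A\subseteq I_1$ have $j\geq1$ elements, put $x=j/m$, and let $\Gamma$ be a standard Gaussian vector in $\R^A$. Splitting $|f|$ at the level $x^{-5/6}$ and using Lemma \ref{large}, we get $\E\Delta_2(\Gamma)\le(1+C_0)x^{1/6}$. There are at most $m$ linear forms in $\Delta_1$, and each has variance at most $4x$. Take $R=Cx^{1/6}$ with $C$ large. Then $\Pr(\Delta_2(\Gamma)\le R)\ge e^{-1/32}$, and each form exceeds $R$ in modulus with probability at most $e^{-R^2/(8x)}\le x/64$.

The \v Sid\'ak--Khatri inequality \cite{Sid} states that a symmetric convex set and a symmetric slab are nonnegatively correlated under Gaussian measure. Hence $\mathcal{K}=\{b\in\R^A:\Delta(b)\le R\}$ has Gaussian measure at least $e^{-1/32}(1-x/64)^m\ge e^{-j/16}$.

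By symmetry of $\mathcal{K}$, each translate $\mathcal{K}+\sigma/4$ with $\sigma\in\{\pm1\}^A$ has measure at least $e^{-j/32}e^{-j/16}$. So some point lies in more than $2^je^{-j/8}$ translates. A Hamming ball of radius $j/4$ has at most $2^je^{-j/8}$ points. Thus two of the corresponding sign vectors $\sigma,\sigma'$ differ in more than $j/4$ places, and $\Delta((\sigma-\sigma')/2)\le4R$. We repeat this on the coordinates where they agree, and sum a geometric series. The result is a full sign vector on $A$ of seminorm at most $Cx^{1/6}$. Its smaller sign class $A'$ satisfies
\[
|A'|\le|A|/2,\qquad\Delta(\one_{A'}-\tfrac12\one_A)\le C(|A|/m)^{1/6}.
\]

Starting from $J_0=J$, repeated halving gives sets $J_0\supseteq J_1\supseteq\cdots$, which are eventually empty. By induction, $\Delta(\one_{J_l}-2^{-l}\one_J)\le C2^{-l/6}$. The disjoint sets $J_{l-1}\setminus J_l$ obey the same estimate with another constant. Let $E'$ be their union over the positions $l$ of the nonzero binary digits of $\theta$. Then $\Delta(\one_{E'}-\theta\one_J)\le C\theta^{1/6}$.

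The term $s=0$ in $\Delta_1$ shows that $|E'|$ differs from $e$ by at most $C\theta^{1/6}\sqrt n$. Adding or deleting that many elements gives $E\subseteq J$ with $|E|=e$ and $\Delta(\one_E-\theta\one_J)\le C\theta^{1/6}$. This proves the bound on $a_s(E)$. It also gives $\ip{\one_E}{|f|}\le(\theta+C\theta^{1/6})\|f\|_1$ for $f\in W$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{main}
There are absolute constants $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $|d-n/2|\le\delta n$. Then an equiangular quaternion circulant projection of order $n$ and rank $d$ exists if and only if $n$ is odd or $d(n-d)/(n-1)$ is a perfect square. When it exists and $d\le n/2$, it can be taken to be $\bF^*\bF$ with $\bF$ as in \eqref{F}.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{nec}. For sufficiency we may assume $d\le n/2$, since $\mathbf{I}-\bP$ is equiangular whenever $\bP$ is. We first choose $D=I_0\setminus E$.

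\emph{If $n$ is odd}, apply Lemma \ref{freq} with $J=I_0$ and $e=h-d\le\delta n$. Here $a_s(J)=-1/\sqrt n$.

\emph{If $n$ is even}, write $d(n-d)=r^2(n-1)$ with an integer $r\ge1$. Then $r\equiv d\pmod2$. The even number $j=n-2d\geq0$ satisfies $4r^2(n-1)=n^2-j^2$, so $n-1$ divides $j^2-1$. It follows that $j^2\ge n$, and then that $4r^2\le n\le j^2$. Hence $d+r\le n/2$.

The set $I_0$ contains $\lfloor n/4\rfloor$ odd numbers and at least $\lfloor n/4\rfloor-1$ even numbers. We can therefore keep $(d+r)/2$ odd and $(d-r)/2$ even frequencies. For large $n$ this deletes at most $\delta n$ elements from each parity class $J$. We select them by Lemma \ref{freq}, and let $E$ be the union of the two deleted sets. For $s\in I_0$, the sum of $e^{2\pi\ii sk/n}$ over all residues $k$ of one parity is zero, so $|a_s(J)|\le2/\sqrt n$. By Lemma \ref{form}, every choice of axes gives
\begin{equation}\label{half}
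4n|\breve p_{n/2}|^2=4r^2/n=\alpha .
\end{equation}

In both cases $|D|=d$, the set $E$ is $C\delta^{1/6}$-thin, and
\[
|a_s(D)|\le C\delta^{1/6}+4/\sqrt n\quad(s\in I_0),\qquad\alpha=1+O(\delta^2+1/n).
\]
Define $\rho=\one_D$ on $I_1$ and $\rho_s=(\alpha-a_s(D)^2)^{1/2}$ on $I_2$. If $\delta$ is small and $n$ is large, then $E$ is $\eta$-thin and $|\rho^2-1|\le\eta$ outside $E$.

To check the last hypothesis of Theorem \ref{moduli}, choose any axes. By \eqref{sum}, together with \eqref{half} when $n$ is even, $\sum_{s\in I_0}4n|\breve p_s|^2=h\alpha$. By Lemma \ref{form} the same sum equals $\sum_sa_s(D)^2+d$. Thus $\sum_{I_2}\rho_s^2=d=\sum_{I_1}\rho_k^2$.

Theorem \ref{moduli} now provides $x=(u,\bS u)$ with $|x|=\rho$. Take $\breve\mu_k=u_k$ for $k\in D$. Lemma \ref{form} and \eqref{half} give $4n|\breve p_s|^2=\alpha$ for all $0<s\le n/2$.
\end{proof}

\begin{remark}\label{dim}
The solution in the proof of Theorem \ref{moduli} satisfies $\|x-x^0\|_\infty\le\beta/2$. So the first inequality in \eqref{gap2} still holds at $x$, with $\beta/2$ in place of $\beta$. By the implicit function theorem, the admissible axes near the constructed ones form a manifold of dimension $3d-(d+h-1)=2d-h+1$. In contrast, there are only finitely many complex circulant projections of each order.
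\end{remark}

\subsection{Application in Circulant Hadamard Matrices}

A matrix $\bH\in\mathbb{Q}^{n\times n}$ is a \emph{Hadamard matrix} if its entries have modulus one and $\bH\bH^*=n\mathbf{I}$; see \cite{BBCN} for recent work. Complex circulant Hadamard matrices exist in every order, but the Hermitian ones are rigid. Indeed, the eigenvalues of such a matrix, divided by $\sqrt n$, form a $\pm1$ sequence with flat Fourier transform. This sequence is the first column of a real circulant Hadamard matrix, and the converse also holds. So the Hermitian complex case is equivalent to Ryser's problem, for which \cite{OAI} gives the orders $1$ and $4$ only.

\begin{theorem}\label{had}
For all sufficiently large $n$, a Hermitian circulant quaternion Hadamard matrix of order $n$ exists if and only if $n$ is a perfect square.
\end{theorem}

\begin{proof}
The diagonal of such a matrix $\bH$ is constant and equal to $\pm1$. The projection $(\mathbf{I}-\bH/\sqrt n)/2$ has rank $(n\mp\sqrt n)/2$, so $n$ is a square.

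Conversely, let $n$ be a large square and put $d=(n-\sqrt n)/2$. Then $d(n-d)/(n-1)=n/4$, which is a perfect square when $n$ is even. Also $\alpha=1$. Take $\bP$ from Theorem \ref{main} and set $\bH=\sqrt n(\mathbf{I}-2\bP)$. This matrix is Hermitian and circulant, and $\bH^2=n\mathbf{I}$. Its diagonal entries equal $1$, and its other entries have modulus $\sqrt\alpha=1$.
\end{proof}

The second projection in Example \ref{ex} gives an explicit matrix of order $9$.

\subsection{Application in Line Packings}

Let $\bP$ be a projection from Theorem \ref{main}, and write $\bP=\bF^*\bF$ with $\bF\in\mathbb{Q}^{d\times n}$. The columns of $\sqrt{n/d}\,\bF$ are unit vectors whose pairwise inner products have squared modulus $(n-d)/(d(n-1))$. They therefore span an optimal packing of $n$ lines in $\mathbb{Q}^d$ \cite[Proposition 2.4]{CKM}. If $\mathbf{J}$ is the cyclic shift, then $\bF\mathbf{J}\bF^*$ is unitary and permutes the columns cyclically. So for the sizes that occur in Theorem \ref{main}, the optimum over all packings is attained by a single orbit of a cyclic group.

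For $d\le n/2$ we may use the matrix \eqref{F}. Its entries have equal moduli, and it is stored as $d$ frequencies and $d$ axes. It can be applied to a vector in $O(n\log n)$ operations, by one cosine transform, one sine transform and $d$ quaternion products.

\section{Conclusion}

The 2-by-2 blocks of a quaternion circulant matrix allow a separate axis at each frequency. For large orders $n$ and ranks within $\delta n$ of $n/2$, this freedom removes every obstruction to equiangularity except the square condition for even $n$. It also settles the existence of Hermitian circulant quaternion Hadamard matrices in all large orders.

The proof gives a very small $\delta$ and a very large $n_0$, and we have not computed either. The count $2d-h+1$ in Remark \ref{dim} stays positive for $d>n/4$. This suggests that Theorem \ref{main} may hold for every $\delta<1/4$, with $n_0$ depending on $\delta$. We have not proved this.

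\end{document}
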